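# Sharp dependence correction of adaptive multiple tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Step-up tests that estimate the number of true hypotheses need a correction when the $p$-values are arbitrarily dependent. The factor of Ditzhaus and Janssen is governed by the smallest value of the estimator, and it cancels the gain from adaptation. We show that the right quantity is the smallest mean of the estimator when the null $p$-values are stochastically at least uniform on $[0,\alpha]$. Matching bounds give the optimal correction, up to a bounded additive term, for every monotone clipped estimator based on the $p$-values above a cut-off. For deterministic and Storey-type tests we find the maximal false discovery rate exactly. Suitably rescaled estimators need no correction beyond the deterministic one. In Gaussian mixtures, the resulting test rejects more hypotheses, by a diverging factor, than every symmetric non-randomized uniform improvement of the Benjamini–Yekutieli test.

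## 1. Introduction and motivation

Consider hypotheses $H_1,\dots,H_m$ with $p$-values $p=(p_1,\dots,p_m)$, order statistics $p_{1:m}\le\dots\le p_{m:m}$ and empirical distribution function $\widehat F_m$. The $m_0\ge1$ true hypotheses are indexed by $I_0$, and $m_1=m-m_0$. *Arbitrary dependence* means that we assume only $P(p_i\le t)\le t$ for $i\in I_0$.

If a test makes $R$ rejections, $V$ of them in $I_0$, its false discovery rate [1] is $\mathrm{FDR}=E(V/R)$, where $0/0=0$. Fix $\alpha\in(0,1)$. We call a test *valid* if $\mathrm{FDR}\le\alpha$ under arbitrary dependence for every $I_0$.

The step-up (SU) test with critical values $0=\alpha_{0:m}\le\dots\le\alpha_{m:m}$ rejects the hypotheses with the $R$ smallest $p$-values, where $R=\max\{j:p_{j:m}\le\alpha_{j:m}\}$ and $\max\emptyset=0$. For deterministic critical values it is known [2, 3, 7] that
$$\mathrm{FDR}\le m_0\sum_{j=1}^m\frac{\alpha_{j:m}-\alpha_{j-1:m}}{j}.\tag{1.1}$$
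With $h_k=\sum_{i\le k}1/i$, the truncated values $\alpha(j\wedge k)/(mh_k)$ therefore give a valid test. The case $k=m$ is the Benjamini–Yekutieli (BY) test.

Ditzhaus and Janssen [5] study the adaptive critical values
$$\widehat\alpha_{j:m}=G\Big(\frac{j\wedge k}{\widehat m_0}\Big),\qquad 1\le k\le m.\tag{1.2}$$
Here $G=g\wedge\lambda$ for a non-decreasing generating function $g$, and the estimator is clipped:
$$Cm\le\widehat m_0\le m/\delta,\qquad C,\delta\in(0,1].\tag{1.3}$$
For absolutely continuous $g$, and under a side condition, their main theorem [5, Theorem 3.1(iii)] states that under arbitrary dependence
$$\mathrm{FDR}\le\alpha\,\frac{m_0}{Cm}\Big(1+\log\frac{mB}{\delta}\Big)C_k^{\rm ad},\tag{1.4}$$
where $B=\min\{g^{-1}(\lambda),k/(Cm)\}$ and $C_k^{\rm ad}=\sup_{\delta/m\le z\le B}g(z)/(\alpha z)$.

This bound uses only the range of $\widehat m_0$. It applies equally to the constant $Cm$, which gives the largest critical values, so estimation never pays after a correction based on (1.4). We therefore ask:

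* Which dependence correction does a given estimator really need?

### 1.1. A Storey estimator for dependent $p$-values

Weight the sample space by $V/R$. If the FDR equals $\alpha$, the weighted law has density at most $1/\alpha$. Under this law the null $p$-values are stochastically at least uniform on $[0,\alpha]$. An estimator should thus be calibrated to $[0,\alpha]$ instead of $[0,1]$.

Storey's estimator [13] and its recalibrated version are
$$\widehat m_0^{\rm Stor}=\frac{\#\{i:p_i>\lambda\}+1}{1-\lambda},\qquad \widehat m_0^{(\lambda)}=\frac{\#\{i:p_i>\lambda\}}{1-\lambda/\alpha},$$
the latter for $\lambda<\alpha$. We show that $\widehat m_0^{(\lambda)}$ can be used without the factor $1/C$, and that this kind of calibration is necessary to leading order.

### 1.2. Overview

Section 2 reviews known procedures and presents the new adaptive tests. Section 3 contains the main results. Theorem 3.1 sharpens (1.4) and adds a converse, Corollary 3.2 identifies the optimal correction, and Theorem 3.4 gives exact maximal FDRs. These results strengthen the two dependence parts of [5, Theorem 3.1]. We do not treat its independence part.

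Section 4 compares the new test with uniform improvements of BY. Section 5 shows that the condition used in this comparison is sharp in order. The proofs are in Section 6.

## 2. First adaptive SU tests under dependence

### 2.1. Known procedures

Blanchard and Roquain [3] construct valid deterministic SU tests of many shapes. In [4] they give valid two-stage adaptive tests, which gain only when the first stage already rejects a large share of the hypotheses. They also observe that Storey's test behaves better under perfect correlation when $\lambda$ is small.

The recent advances rest on the e-closure principle of Xu et al. [17]. Their closed BY test contains the BY rejections, and Sun and Wang [14] enlarge it further. The anchored BY test of Ramdas [11] also contains BY, and spends the unused level $\alpha m_1/m$. Every valid test, including ours, has an e-closure representation. That representation does not, however, identify the correction needed by a given estimator.

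### 2.2. Rescaled estimators

The following consequence of Theorem 3.1 makes any test certified by (1.1) adaptive.

**Corollary 2.1.** *Let the deterministic critical values satisfy*
$$m\sum_{j=1}^m\frac{\alpha_{j:m}-\alpha_{j-1:m}}j\le\alpha.\tag{2.1}$$
*Let $\psi:[0,1]\to[0,\infty)$ be non-decreasing with $\int_0^\alpha\psi(t)\,dt=\alpha$, and put $\widehat m_0=1\vee\sum_i\psi(p_i)$. Then the SU test with*
$$\widehat\alpha_{j:m}=\alpha_{(\lfloor jm/\widehat m_0\rfloor\wedge m):m}$$
*is valid.*

The choice $\psi(t)=\mathbf 1\{t>\lambda\}/(1-\lambda/\alpha)$ gives $\widehat m_0^{(\lambda)}$. This estimator is below $m$ as soon as $\widehat F_m(\lambda)>\lambda/\alpha$. It can also be as large as $m/(1-\lambda/\alpha)$, so the improvement is not uniform. The choice $\psi(t)=2\min(t/\alpha,1)$ rescales the estimator of Pounds and Cheng [10].

For the tests (1.2) themselves, Table 1 compares the correction from (1.4) with the smallest valid one. Its entries follow from Corollary 3.2 and Example 3.3.

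**Table 1.** Coefficient of $\log k$ in the correction factor for $g(z)=\alpha z$.

| Estimator | From (1.4) | Optimal |
|---|---|---|
| $Cm\vee\widehat m_0^{\rm Stor}$, $\lambda\ge\alpha$ | $1/C$ | $1/C$ |
| $Cm\vee\widehat m_0^{\rm Stor}$, $\lambda<\alpha$ | $1/C$ | $\min\{1/C,\ (1-\lambda)/(1-\lambda/\alpha)\}$ |
| $Cm\vee\widehat m_0^{(\lambda)}$, $\lambda<\alpha$ | $1/C$ | $1$ |

## 3. Main results

### 3.1. Procedures based on general estimators

In (1.2), let $G:[0,\infty)\to[0,1]$ be any non-decreasing function with $G(0)=0$, and let $\widehat m_0$ be any positive measurable function of $p$.

For $0<w\le1$, let $\mathcal P_w(I_0)$ consist of all laws on $[0,1]^m$ with $P(p_i\le t)\le t/w$ for all $t\ge0$ and $i\in I_0$. Define
$$b(w)=\inf_{P\in\mathcal P_w(I_0)}\frac{E_P\,\widehat m_0}{m_0}.$$
This function depends on $I_0$ and is non-decreasing in $w$.

Let $Z=\{j/\widehat m_0(x):1\le j\le k,\ x\in[0,1]^m\}$. With $\sup\emptyset=0$, put
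$$f(t)=\sup\{1/z:z\in Z,\ t\le G(z)\},\qquad A=\int_0^1f(t)\,dt,$$
$$A_-=\inf_{x\in[0,1]^m}\ \widehat m_0(x)\sum_{j=1}^{k\wedge m_0}\frac{\widehat\alpha_{j:m}(x)-\widehat\alpha_{j-1:m}(x)}j.$$
Only the lower bound needs a condition on the estimator.

**Assumption 1.** The estimator satisfies (1.3) and is non-decreasing in each coordinate. For some $\lambda\in(0,1]$ it satisfies $\widehat m_0(p)=\widehat m_0(p\vee\lambda)$, where the maximum is taken coordinatewise.

The last condition holds for every function of $(\widehat F_m(t))_{t\ge\lambda}$.

**Theorem 3.1.** *Consider the SU test (1.2).*

*(i) (Upper bound.) Under arbitrary dependence, either $\mathrm{FDR}=0$ or*
$$\mathrm{FDR}\cdot b(\mathrm{FDR})\le A.$$
*In particular, $\mathrm{FDR}\le\alpha$ whenever $b(\alpha)>0$ and $A\le\alpha\,b(\alpha)$.*

*(ii) (Lower bound.) Let Assumption 1 hold, and let all critical values be at most $\varepsilon\lambda$ for some $\varepsilon\in(0,1)$. If $0<w<1$ and*
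$$w\,b(w)\Big(1+\frac{\varepsilon}{C\delta}\Big)<A_-,$$
*then $\mathrm{FDR}>w$ for some joint law with uniform null $p$-values.*

Part (i) contains the earlier bounds. For $\widehat m_0=m$ it is (1.1). In the setting of (1.4), put $K=\alpha C_k^{\rm ad}$. Then $G(z)\le K(z\wedge B)$ on $Z$, so
$$f(t)\le\min(m/\delta,K/t)\,\mathbf 1\{t\le KB\},\qquad A\le K\big(1+\log(mB/\delta)\big).$$
The crude estimate $b(w)\ge Cm/m_0$ now gives (1.4), without its side condition.

The two parts together determine the correction. Write
$$b_*=\min_{I_0\neq\emptyset}b(\alpha).$$
Under (1.3) we have $C\le b_*\le1/\delta$.

**Corollary 3.2.** *Let Assumption 1 hold. Suppose that $G\le\lambda$ and $|G(z)-cz|\le Lz^2$ for all $z\ge0$, where $c>0$. For $D>1$, the SU test with critical values $\widehat\alpha_{j:m}/D$ is valid if*
$$D\ge\frac{c\,\big(1+\log(k/(C\delta))\big)+2L/C}{\alpha b_*},$$
*and it is not valid if*
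$$D<\frac{c\log(C\delta k)-2L/C}{\alpha b_*}-\frac1{C\delta}.$$

The optimal correction factor is therefore
$$D=\frac{c}{\alpha b_*}\log k+O(1),$$
where the remainder is bounded uniformly in $k$, $m$ and the estimator.

All four families (W1)–(W4) of [5] are covered, with $c=g'(0)$ and with $G$ held at $\lambda$ once it reaches the cap. In the leading term, $1/C$ is replaced by $1/b_*$ and $C_k^{\rm ad}$ by $g'(0)/\alpha$. The resulting coefficient cannot be lowered.

**Example 3.3.** (a) Let Assumption 1 hold with $\lambda\ge\alpha$. The vector $(\lambda,\dots,\lambda)$ minimizes $\widehat m_0$, and the point mass at this vector lies in $\mathcal P_\alpha(I_0)$. Hence $b_*=\min\widehat m_0/m$. To leading order, such an estimator needs the same correction as its own minimum. This includes the customary choice $\lambda=1/2$ when $\alpha\le1/2$.

(b) Let $\lambda<\alpha$. On $\mathcal P_\alpha(I_0)$, the count $\#\{i:p_i>\lambda\}$ has mean at least $m_0(1-\lambda/\alpha)$. For $m_0=m$, put $\lfloor m\lambda/\alpha\rfloor$ randomly chosen coordinates at $\lambda$ and the others at $1$. This law lies in $\mathcal P_\alpha(I_0)$, and the count is constant and below $m(1-\lambda/\alpha)+1$. Up to $O(1/m)$, we obtain $b_*=C\vee\frac{1-\lambda/\alpha}{1-\lambda}$ and $b_*=1$ in the last two rows of Table 1.

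(c) Every symmetric estimator with $b_*\ge1$ satisfies
$$\widehat m_0(x)\ge n:=\Big\lfloor\inf_{0\le\lambda<\alpha}\widehat m_0^{(\lambda)}(x)\Big\rfloor.$$
Indeed, if $n\ge1$, let $I_0$ index the $n$ largest coordinates of $x$. For each $t<\alpha$, at least $n(1-t/\alpha)$ of them exceed $t$. Permuting them at random thus gives a law in $\mathcal P_\alpha(I_0)$, and the claim follows. The rescaled Storey estimators therefore form a lower envelope, up to rounding. Apart from boundary conventions, $n$ is Hommel's estimator of $m_0$; see [6].

### 3.2. Exact FDR bound under dependence

If the estimator depends only on $N=\#\{i:p_i\le\lambda\}$, the maximal FDR can be computed for every $m$, $m_0$ and $k$.

**Theorem 3.4.** *Let the critical values $\alpha_j(N)\ge0$ be non-decreasing in $j$ and $N$, with $\alpha_m(m)<\lambda\le1$. For $\theta,\eta\ge0$ put*
$$f_{\theta,\eta}(t)=\max\Big\{\Big(\frac1r-\frac{\theta+\eta u}{r\wedge u}\Big)_+:\ 1\le u\le m_0,\ \ 1\le r\le m_1+u,\ \ t\le\alpha_r(m_1+u)\Big\},$$
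*where $r$ and $u$ are integers. Under arbitrary dependence the SU test has*
$$\max\mathrm{FDR}=\min_{\theta,\eta\ge0}\Big\{\theta+m_0\lambda\eta+m_0\int_0^1f_{\theta,\eta}(t)\,dt\Big\}.\tag{3.1}$$
*The maximum is attained with uniform null $p$-values. For deterministic critical values below $1$,*
$$\max\mathrm{FDR}=\min_{\theta\ge0}\Big\{\theta+m_0\sum_{j=1}^m(\alpha_{j:m}-\alpha_{j-1:m})\Big(\frac1j-\frac\theta{j\wedge m_0}\Big)_+\Big\}.\tag{3.2}$$

The choice $\theta=0$ gives (1.1), whose sharpness was studied by Guo and Rao [7]. By convexity in $\theta$, that bound is attained exactly when
$$m_0\sum_j\frac{\alpha_{j:m}-\alpha_{j-1:m}}{j\wedge m_0}\le1.$$
For $m_0=m$, formula (3.2) is Hommel's sharp inequality [9].

## 4. Mixture model example

We compare power when the $p_i$ are i.i.d. with a fixed continuous distribution function $F$ and $m\to\infty$. All competitors must still be valid under arbitrary dependence.

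A *symmetric improvement of BY* is a sequence of valid, non-randomized rejection sets $\mathcal R_m(p)$ with two properties. They always contain the BY rejections, and they are permutation equivariant on vectors without ties. The symmetric versions of closed and anchored BY are examples. Let $R^{\rm BY}(\alpha')$ be the number of BY rejections at nominal level $\alpha'$.

**Theorem 4.1.** *Suppose that $F(t)=o(\sqrt t)$ as $t\to0$. For every symmetric improvement of BY and every $\varepsilon>0$,*
$$P\big(|\mathcal R_m|\le(1+\varepsilon)\,R^{\rm BY}((1+\varepsilon)\alpha)\big)\to1.$$

The test of Corollary 2.1 passes this barrier. Consider the Gaussian mixture
$$F(t)=(1-\pi)t+\pi\,\Phi(\Phi^{-1}(t)+\mu),\qquad 0<\pi<1,\quad\mu>0.$$
Fix $\lambda\in(0,\alpha)$ with $F(\lambda)>\lambda/\alpha$. Every sufficiently small $\lambda$ qualifies. Then
$$\kappa:=\frac{1-F(\lambda)}{1-\lambda/\alpha}<1.$$

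**Corollary 4.2.** *Let $R^{\rm ad}$ count the rejections of the test in Corollary 2.1, with the BY critical values and $\widehat m_0=1\vee\widehat m_0^{(\lambda)}$. For every symmetric improvement of BY and every $0<\gamma<\mu^{-2}\log(1/\kappa)$,*
$$P\big(R^{\rm ad}\ge(\log m)^\gamma\,(|\mathcal R_m|\vee1)\big)\to1.$$

For $\alpha=0.05$, $\lambda=0.005$, $\pi=1/2$ and $\mu=3$ we have $\kappa\approx0.74$. The effective BY level then rises by about 35%, although the ratio in Corollary 4.2 diverges only slowly.

This comparison does not cover randomized tests [16] or other shapes of critical values [3]. Other shapes can do better than BY in this model, and Corollary 2.1 applies to them as well.

## 5. Miscellaneous

The condition $F(t)=o(\sqrt t)$ in Theorem 4.1 cannot be weakened to $F(t)=O(\sqrt t)$. To show this we use a data-driven truncation. The idea of spending the unused level $\alpha m_1/m$ is due to [11, 12], and the validity proof is an e-closure argument [17].

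Start from critical values satisfying (2.1), and put
$$\tau_j=\frac{\alpha j(j+1)}{4m^2},\qquad\beta_j(s)=\alpha_{j:m}+\tau_{j\wedge2s},$$
$$\widehat s=\min\{s\in\{0,\dots,m\}:p_{s+j:m}>\beta_j(s)\text{ for all }1\le j\le m-s\}.$$

**Theorem 5.1.** *(a) The SU test with critical values $\beta_j(\widehat s)$ is valid and contains the rejections of the original test.*

*(b) Start from BY, and suppose in the i.i.d. model that $\liminf_{t\to0}F(t)/\sqrt t>3/\sqrt\alpha$. Then $P(R\ge x_0m)\to1$ for some $x_0>0$.*

In contrast, BY at any fixed level makes $o_P(m)$ rejections, because its critical values tend to zero. The same holds for closed BY. Its local e-value for a set $S$ vanishes when $p_i>\alpha/h_{|S|}$ for all $i\in S$. For each small $\varepsilon>0$, it therefore eventually rejects nothing in $S=\{i:p_i>\varepsilon\}$.

## 6. Proofs

We begin with the results of Section 3 and then treat the remaining statements in order. Write $Q=V/R$ and $\mathbf 1=(1,\dots,1)$.

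We use two standard facts about a null $p$-value. First, $E\varphi(p_i)\le\int_0^1\varphi(t)\,dt$ for every non-increasing $\varphi\ge0$. Second, the randomized probability integral transform $U_i$ of $p_i$ is uniform and satisfies $U_i\le p_i$.

### 6.1. Proof of Theorem 3.1

**(i)** If $H_i$ is rejected, then $p_i\le G(z)$ for $z=(R\wedge k)/\widehat m_0\in Z$. Hence $\widehat m_0/R\le1/z\le f(p_i)$, and
$$E(Q\,\widehat m_0)\le\sum_{i\in I_0}Ef(p_i)\le m_0A.\tag{6.1}$$
This step follows [3, 8], written with a calibrator as in [15]. It also underlies (1.4).

Now let $W=EQ>0$ and define $dP^*=(Q/W)\,dP$. Since $Q\le1$, we have $P^*(p_i\le t)\le t/W$ for $i\in I_0$. Thus $P^*\in\mathcal P_W(I_0)$, and
$$E(Q\,\widehat m_0)=W\,E^*\widehat m_0\ge W\,m_0\,b(W).$$
Together with (6.1), this proves the inequality. The last assertion follows because $b$ is non-decreasing.

**(ii)** We combine a nearly minimizing law for $b(w)$ with the extremal construction of [7, 9].

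By (1.3), $m/\delta\le m_0b(w)/(C\delta)$. The hypothesis therefore allows us to choose $P^*\in\mathcal P_w(I_0)$ and $0<\eta\le1-w$ with
$$w\,E^*\widehat m_0+(\varepsilon w+\eta)\,m/\delta\le m_0A_-.$$
Let $\nu$ be $(1-\varepsilon)w$ times the law of $p\vee\lambda$ under $P^*$, plus a point mass of size $\varepsilon w+\eta$ at $\mathbf 1$. Then $\nu$ is carried by $[\lambda,1]^m$ and has total mass $w+\eta$. For $i\in I_0$ and $t<1$,
$$\int\widehat m_0\,d\nu\le m_0A_-,\qquad \nu\{x:x_i\le t\}\le(1-\varepsilon)\,t\,\mathbf 1\{t\ge\lambda\}.\tag{6.2}$$
Put
$$d_j(x)=\widehat\alpha_{j:m}(x)-\widehat\alpha_{j-1:m}(x),\qquad T(x)=\sum_{j\le k\wedge m_0}\frac{d_j(x)}j\ge\frac{A_-}{\widehat m_0(x)}>0.$$

With probability $1-w-\eta$, set $p=\mathbf 1$. Otherwise generate $p$ as follows.

1. Draw $x$ from $\nu/(w+\eta)$.
2. Draw $J\in\{1,\dots,k\wedge m_0\}$ with $P(J=j\mid x)=d_j(x)/(jT(x))$.
3. Choose a $J$-subset of $I_0$ uniformly, and lower these coordinates of $x$ to $\widehat\alpha_{J:m}(x)$.

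In this second case, monotonicity gives $\widehat\alpha_{J:m}(p)\ge\widehat\alpha_{J:m}(x)$, so $R\ge J\ge1$. The $p$-values outside $I_0$ are at least $\lambda$, and their hypotheses are not rejected. Hence $Q=1$, and $\mathrm{FDR}\ge w+\eta$.

It remains to check the marginals. The probability that a given $i\in I_0$ is lowered to a value at most $t$ equals
$$\int\sum_{j\le k\wedge m_0}\frac{d_j(x)}{jT(x)}\,\frac j{m_0}\,\mathbf 1\{\widehat\alpha_{j:m}(x)\le t\}\,d\nu(x).$$
The sum of the $d_j(x)$ telescopes, so by (6.2) this is at most
$$(t\wedge\varepsilon\lambda)\int\frac{\widehat m_0}{m_0A_-}\,d\nu\le t\wedge\varepsilon\lambda.$$
Using (6.2) again, for $t<1$,
$$P(p_i\le t)\le(t\wedge\varepsilon\lambda)+(1-\varepsilon)\,t\,\mathbf 1\{t\ge\lambda\}\le t.$$
Finally, replace each null $p_i$ by $U_i\le p_i$. In the second case we still have $R\ge1$ and no rejection outside $I_0$, so $Q=1$ is preserved. ∎

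### 6.2. Proof of Corollary 3.2

We have $Z\subset[z_0,z_1]$ with $z_0=\delta/m$ and $z_1=k/(Cm)\le1/C$. Replacing $G$ by $\bar G(z)=cz+Lz^2$ and $Z$ by this interval can only increase $f$. Hence
$$A\le\frac{\bar G(z_0)}{z_0}+\int_{z_0}^{z_1}\frac{\bar G'(z)}z\,dz\le c\Big(1+\log\frac k{C\delta}\Big)+\frac{2L}C.$$
Dividing $G$ by $D$ divides both $A$ and $A_-$ by $D$. Theorem 3.1(i) now gives the first claim.

For the second claim, choose $I_0$ with $b(\alpha)=b_*$. Then $Cm/m_0\le b_*\le1/\delta$, so $n:=k\wedge m_0\ge C\delta k$. For $M=\widehat m_0(x)$, summation by parts turns the expression defining $A_-$ into
$$\frac{M\,G(n/M)}n+\sum_{j<n}\frac{M\,G(j/M)}{j(j+1)}\ \ge\ c\,h_n-\frac{2Ln}M\ \ge\ c\log(C\delta k)-\frac{2L}C.$$
Apply Theorem 3.1(ii) to $G/D$, with $w=\alpha$ and $\varepsilon=1/D$. Its hypothesis becomes $D<A_-/(\alpha b_*)-1/(C\delta)$, which holds by assumption. ∎

### 6.3. Proof of Theorem 3.4

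*Upper bound.* Let $u=\#\{i\in I_0:p_i\le\lambda\}$. If $V\ge1$, then $V\le R\wedge u$ and $R\le N\le m_1+u$. Every rejected $p$-value is at most $\alpha_R(m_1+u)$. Therefore
$$\sum_{i\in I_0}f_{\theta,\eta}(p_i)\ge V\Big(\frac1R-\frac{\theta+\eta u}{R\wedge u}\Big)\ge Q-\theta-\eta u.$$
The inequality between the outer terms also holds if $V=0$. Taking expectations and using $Eu\le m_0\lambda$ proves "$\le$" in (3.1).

*Attainment.* For each pair $(r,u)$ with $1\le u\le m_0$ and $1\le r\le m_1+u$, write $v=r\wedge u$ and $a_{r,u}=\alpha_r(m_1+u)$. Define a configuration as follows.

* Among the null $p$-values, $v$ equal $a_{r,u}$, another $u-v$ equal $\lambda$, and the rest equal $1$. Their order is uniformly random.
* Among the other $p$-values, $r-v\le m_1$ equal $0$ and the rest equal $\lambda$.

In this configuration $N\ge m_1+u$, $R=r$ and $V=v$. Use it with probability $q_{r,u}\ge0$, and use $p=\mathbf 1$ with the remaining probability.

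Let $t_l$ run through the distinct values $a_{r,u}$. The mixture belongs to $\mathcal P_1(I_0)$ provided that
$$\sum q_{r,u}\le1,\qquad\sum u\,q_{r,u}\le m_0\lambda,\qquad\sum v\,q_{r,u}\mathbf 1\{a_{r,u}\le t_l\}\le m_0t_l\quad\text{for all }l.$$
Maximize its FDR, which is $\sum q_{r,u}\,v/r$, under these constraints. By linear programming duality, the optimum equals $\theta+m_0\lambda\eta+m_0\sum_ly_lt_l$ for some $\theta,\eta,y_l\ge0$ satisfying
$$\theta+\eta u+v\sum_{l:\,t_l\ge a_{r,u}}y_l\ge\frac vr\qquad\text{for all }(r,u).$$
These inequalities show that the function $t\mapsto\sum_{l:\,t_l\ge t}y_l$ dominates $f_{\theta,\eta}$. Its integral is $\sum_ly_lt_l$. This proves "$\ge$" in (3.1), and both extrema are attained.

Replacing the null $p_i$ by $U_i$ cannot decrease $R$. In configuration $(r,u)$ it leaves $R-V=r-v$ unchanged, so it cannot decrease $Q$. The maximum is therefore attained with uniform null $p$-values.

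*Deterministic case.* Take $\lambda=1$. Replacing $(\theta,\eta)$ by $(\theta+m_0\eta,0)$ does not increase the objective. For $\eta=0$, the choice $u=m_0$ is maximal in $f_{\theta,0}$. Since $(1/r-\theta/(r\wedge m_0))_+$ is non-increasing in $r$, formula (3.2) follows. ∎

### 6.4. Proof of Corollary 2.1

Use (1.2) with $k=m$ and $G(z)=\alpha_{(\lfloor mz\rfloor\wedge m):m}$. If $\alpha_{j-1:m}<t\le G(z)$, then $z\ge j/m$. Hence $f\le m/j$ on $(\alpha_{j-1:m},\alpha_{j:m}]$, and $f=0$ beyond $\alpha_{m:m}$. By (2.1), $A\le\alpha$.

On $\mathcal P_\alpha(I_0)$ we have $E\psi(p_i)\ge\alpha^{-1}\int_0^\alpha\psi(t)\,dt=1$ for $i\in I_0$. Thus $b(\alpha)\ge1$, and Theorem 3.1(i) applies. ∎

### 6.5. Proof of Theorem 4.1

Put $a=\alpha/h_m$ and $\rho=(1+\varepsilon)^{1/3}$. Fix $x\in(0,1)^m$ without ties and with $r=|\mathcal R_m(x)|\ge1$. Define
$$S_1=\{i\in\mathcal R_m(x):x_i>\rho^2ar/m\},\qquad S_2=\{i:x_i>a^2\},\qquad S=S_1\cup S_2,$$
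$$n=|S|,\qquad q=\frac{|S_1|}r,\qquad\sigma=\frac am\sum_{i\in S_2}\frac1{x_i}.$$
Suppose that $\sigma\le1$ and $n\ge m/2$. Then
$$\frac am\sum_{i\in S}\frac1{x_i}\le\frac q{\rho^2}+\sigma\le2.\tag{6.3}$$
We bound $q$ by inserting $x$ into a law that is nearly least favourable for BY.

*The law.* Let $\nu_i$ be the uniform distribution on $[x_i/\rho,x_i]$, and put $w=(\rho-1)a/(4\rho)$. By (6.3), the measure $w\sum_{i\in S}\nu_i$ has density at most $m/2\le n$. Hence
$$\nu=n\,\mathrm{Leb}_{[0,1]}-w\sum_{i\in S}\nu_i$$
is a non-negative measure. For $1\le j\le n$, put $w_j=j^{-1}\nu\big((a(j-1)/m,\,aj/m]\big)$. For large $m$ we have $w+\sum_jw_j\le w+\alpha\le1$.

Take $S$ as the set of true hypotheses, and draw a vector as follows.

* With probability $w$, it equals $x$.
* With probability $w_j$, some $j$ coordinates in $S$ equal $aj/m$ and all other coordinates equal $1$.
* Otherwise it equals $\mathbf 1$.

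For $t<1$, the expected number of coordinates in $S$ that are at most $t$ is bounded by
$$w\sum_{i\in S}\nu_i[0,t]+\nu[0,t]=nt.$$
Now relabel the vector and $S$ by one uniformly random permutation. Given the image $I_0$ of $S$, the law lies in $\mathcal P_1(I_0)$. Validity therefore gives $EQ\le\alpha$.

*Its FDR.* In the first case, equivariance gives $Q\ge q$. In the case with index $j$, BY rejects the $j$ small coordinates, all of which belong to true hypotheses. Given the vector, the $m-n$ false hypotheses are uniformly placed among the other $m-j$ coordinates. If $\mathcal R_m$ rejects $l$ of those coordinates, the conditional mean of $Q$ is
$$1-\frac l{j+l}\cdot\frac{m-n}{m-j}\ge\frac nm.$$
For $j=m$ it equals $1$. Consequently,
$$\alpha\ge wq+\frac nm\sum_jw_j.\tag{6.4}$$

On $(a(j-1)/m,aj/m]$ we have $1/j\le a/(mt)$. Using (6.3) and $h_n\ge nh_m/m$, we get
$$\sum_jw_j\ge\frac{na\,h_n}m-w\rho\,\frac am\sum_{i\in S}\frac1{x_i}\ge\alpha\Big(\frac nm\Big)^2-w\Big(\frac q\rho+\rho\sigma\Big).$$
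Insert this into (6.4), and use $1-(n/m)^3\le3(1-|S_2|/m)$. The result is
$$\Big(1-\frac1\rho\Big)q\le\rho\sigma+\frac{12\alpha\rho}{\rho-1}\cdot\frac{1-|S_2|/m}a.\tag{6.5}$$

*Conclusion.* Evaluate these quantities at the i.i.d. sample $x=p$. Since $F(t)=o(\sqrt t)$ and $a\to0$,
$$E\,\frac{1-|S_2|/m}a=\frac{F(a^2)}a\to0,\qquad E\sigma\le a+a\int_{a^2}^1\frac{F(t)}{t^2}\,dt\to0.$$
Thus, with probability tending to one, either $r=0$, or (6.5) applies and gives $q\le1-1/\rho$. In the latter case, $j=r-|S_1|\ge r/\rho$ of the $p$-values are at most $\rho^2ar/m\le\rho^3aj/m$. Hence $R^{\rm BY}(\rho^3\alpha)\ge r/\rho$. ∎

### 6.6. Proof of Corollary 4.2

As $F$ is strictly concave, $F(t)/t$ is strictly decreasing. With $z=-\Phi^{-1}(t)$, Mills' ratio gives, as $t\to0$,
$$t\sim\frac{e^{-z^2/2}}{z}\,\Phi'(0),\qquad\frac{F(t)}t\sim\pi\,e^{\mu z-\mu^2/2}.\tag{6.6}$$
In particular, $F(t)/t\to\infty$ and $F(t)=o(\sqrt t)$.

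Choose $1<c_1<c_2<c_3<1/\kappa$ with $\gamma':=\mu^{-2}\log(c_3/c_2)>\gamma$. Put $a=\alpha/h_m$. For $i=2,3$, define $t_i$ by $F(t_i)=t_i/(c_ia)$, and let $z_i=-\Phi^{-1}(t_i)$. By (6.6),
$$z_i\sim\mu^{-1}\log\log m,\qquad z_2-z_3\to\mu^{-1}\log(c_3/c_2).$$
It follows that
$$t_2=m^{-o(1)},\qquad\frac{F(t_3)}{F(t_2)}=(\log m)^{\gamma'+o(1)}.\tag{6.7}$$
Since $\sup_t|\widehat F_m(t)-F(t)|=O_P(m^{-1/2})$, the ratio $\widehat F_m/F$ tends to $1$ in probability, uniformly on $[t_2,1]$. The remaining inequalities hold with probability tending to one.

For $t\in[t_2,1]$ we have $\widehat F_m(t)<t/(c_1a)$. The rejection threshold $t$ of BY at level $c_1\alpha$ satisfies $\widehat F_m(t)=t/(c_1a)$, so it lies below $t_2$. Theorem 4.1 now gives
$$|\mathcal R_m|\vee1\le c_1m\widehat F_m(t_2).$$

Next, put $j=m\widehat F_m(t_3)$. In probability, $j\to\infty$, $j/m\to0$ and $\widehat m_0/m\to\kappa$. Hence
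$$\widehat\alpha_{j:m}=(1+o_P(1))\,\frac{t_3}{c_3\kappa}>t_3\ge p_{j:m}.$$
Thus $R^{\rm ad}\ge m\widehat F_m(t_3)$, and (6.7) completes the proof. ∎

### 6.7. Proof of Theorem 5.1

**(a)** Containment holds because $\beta_j(\widehat s)\ge\alpha_{j:m}$. Put $s=m_1$ and $\varphi(t)=\max\{1/j:1\le j\le m,\ t\le\beta_j(s)\}$. We claim that $Q\le\sum_{i\in I_0}\varphi(p_i)$.

If $\widehat s\le s$, every rejected $p$-value is at most $\beta_R(s)$, which gives the claim. If $\widehat s>s$, then $p_{s+j:m}\le\beta_j(s)$ for some $j$. At least $j$ null $p$-values are then at most $\beta_j(s)$, so the sum is at least $1\ge Q$.

Since $(\tau_j-\tau_{j-1})/j=\alpha/(2m^2)$, condition (2.1) yields
$$\mathrm{FDR}\le m_0\int_0^1\varphi(t)\,dt\le(m-s)\Big(\frac\alpha m+\frac{\alpha s}{m^2}\Big)\le\alpha.$$

**(b)** Choose $\eta>0$ and $x_0\in(0,1/3)$ such that $F(\alpha x^2)\ge(3+\eta)x$ for $0\le x\le x_0$. With probability tending to one, $\sup_t|\widehat F_m(t)-F(t)|\le\eta m^{-1/3}$. On this event,
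$$p_{3s:m}\le\alpha s^2/m^2\le\tau_{2s}\qquad\text{for all integers }s\in[m^{2/3},x_0m].$$
Taking $j=2s$ in the definition of $\widehat s$ shows that $\widehat s$ is not in this range.

For $s<j:=\lceil m^{2/3}\rceil$ and large $m$,
$$p_{s+j:m}\le p_{3j:m}\le\frac{\alpha j^2}{m^2}\le\frac{\alpha j}{mh_m}\le\beta_j(s).$$
Hence $\widehat s>s_0:=\lfloor x_0m\rfloor$. Finally, $p_{2s_0:m}\le\tau_{2s_0}\le\beta_{2s_0}(\widehat s)$, so $R\ge2s_0\ge x_0m$ for large $m$. ∎

## References

[1] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. B* 57, 289–300.

[2] Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

[3] Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* 2, 963–992.

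[4] Blanchard, G. and Roquain, E. (2009). Adaptive false discovery rate control under independence and dependence. *J. Mach. Learn. Res.* 10, 2837–2871.

[5] Ditzhaus, M. and Janssen, A. (2019). Dependence correction of multiple tests with applications to sparsity. arXiv:1909.13727.

[6] Goeman, J., Meijer, R., Krebs, T. and Solari, A. (2019). Simultaneous control of all false discovery proportions in large-scale multiple hypothesis testing. *Biometrika* 106, 841–856.

[7] Guo, W. and Rao, M. B. (2008). On control of the false discovery rate under no assumption of dependency. *J. Statist. Plann. Inference* 138, 3176–3188.

[8] Heesen, P. and Janssen, A. (2015). Inequalities for the false discovery rate (FDR) under dependence. *Electron. J. Stat.* 9, 679–716.

[9] Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. *Biom. J.* 25, 423–430.

[10] Pounds, S. and Cheng, C. (2006). Robust estimation of the false discovery rate. *Bioinformatics* 22, 1979–1987.

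[11] Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.

[12] Solari, A. and Goeman, J. (2017). Minimally adaptive BH: a tiny but uniform improvement of the procedure of Benjamini and Hochberg. *Biom. J.* 59, 776–780.

[13] Storey, J., Taylor, J. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. Roy. Statist. Soc. B* 66, 187–205.

[14] Sun, L. and Wang, R. (2026). Admissibility and complete classes for false discovery rate control with e-values. arXiv:2607.14380.

[15] Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *J. Roy. Statist. Soc. B* 84, 822–852.

[16] Xu, Z. and Ramdas, A. (2023). More powerful multiple testing under dependence via randomization. arXiv:2305.11126.

[17] Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.
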